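# Minimax Prediction of Sequences with Apparent Linear Recursive Structure

Claude

*Autonomous unpublished manuscript*

*Abstract*—**An arbitrary binary sequence is split into subsequences according to its last $k$ symbols, and each subsequence is guessed from the sign of a linear recursion of order $d$. No margin is assumed, and gains and initial states are unrestricted. If the poles lie in the closed unit disc, a single randomized predictor makes in expectation $O(n^{5/6+\epsilon})$ more errors than the best such rule chosen in hindsight, for all fixed $k$, $d$ and $\epsilon>0$. The exponent $5/6$ is optimal when $d\ge2$ and $k\ge302$. For any larger disc the excess is linear in $n$. For poles in the unit disc, the Markov envelope of order $\ell$ falls short of these rules asymptotically by $O(\ell^{-1/4+\epsilon})$, and $1/4$ is optimal for the same $d$ and $k$. No claim of computational efficiency is made.**

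## I. Introduction

Cover and Shenhar [1] asked how a statistician, playing against a hostile nature, can profit from whatever order a binary sequence turns out to have. They treated order that is visible in the last $k$ symbols. Their predictor splits the sequence by context and does nearly as well as the best constant guess on each subsequence.

Suppose that the statistician finds afterwards that a running count would have done better, or a discounted average, or a resonator tuned to some period. Each of these is the sign of a linear recursion. May he demand the score of the best such rule as well?

There is reason to doubt it. Take
$$y_t=\tfrac12y_{t-1}+x_{t-1}-\theta,$$
and guess $x_t=1$ when $y_t>0$. Suitably started, this rule compares the binary fraction $0.x_{t-1}x_{t-2}\cdots$ with $\theta$. Thresholds are the standard example of rules that cannot be learned sequentially [2]: an opponent who supplies the numbers to be compared can extract a new digit of $\theta$ at every step. Nor does it help to round the parameters, since the smallest change may reverse a guess.

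Here, however, nature must build each number out of the sequence itself, and this takes time. The difficulty is to say how much time. A recursion with several poles and unrestricted gains can store numbers of very different sizes and produce nearly exact cancellations.

We show that if no pole lies outside the unit circle, a message of $n^{2/3+o(1)}$ bits suffices to reproduce, sequentially and exactly, the first $n$ guesses of any rule of fixed order. The statistician can therefore come within $n^{5/6+o(1)}$ errors of the best rule. With two poles on the circle and a sufficiently long fixed context, nature can force order $n^{5/6}$. If poles outside the circle are allowed, she can force order $n$. The same methods determine the exponent with which the goal of [1] approaches this larger goal as the Markov order grows.

## II. Preliminaries

Let $x\in\{0,1\}^\infty$, with $x_t=0$ for $t\le0$. The *context* at time $t$ is $z_t=(x_{t-k},\dots,x_{t-1})$. The score $S_n(f)$ of a deterministic rule $f$ is its fraction of correct guesses up to time $n$, and $\bar S_n$ is the expected score of a randomized sequential predictor. The *Markov envelope* $P_n(\ell)$ is the best score of a fixed function of the last $\ell$ symbols. It is within $\ell/n$ of the envelope in [1]. We write $\log$ for the binary logarithm.

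We use exponential weighting [3, Ch. 2]. Given countably many rules with prior probabilities $\pi_f$, and $\eta>0$, there is a predictor with
$$n\,(S_n(f)-\bar S_n)\le\frac{\ln(1/\pi_f)}{\eta}+\frac{\eta n}{8}\qquad\text{for all }f,\ n,\ x.\tag{1}$$

Feder, Merhav and Gutman [4] showed that the Markov envelope falls short of any fixed finite-state rule asymptotically by $O(\ell^{-1/2})$. Cifuentes, Figueira, Bendersky and Moroni [5] recently extended this comparison to probabilistic, quantum and counter automata, and showed that it fails for a stack. For counters they count the configurations that can be distinguished within $\ell$ steps. The example of Section I already has exponentially many.

Linear rules have been studied under losses that are continuous in their real-valued output [6]–[8]. Block, Simchowitz and Tedrake [9] admit discontinuities but assume random smoothing. In dynamics, Buzzi [10] and Kruglikov and Rypdal [11] proved zero entropy for piecewise isometries and certain other nonexpanding piecewise affine maps. These are qualitative forerunners of Lemma 5 for one fixed map. We know of no earlier sublinear bound, in number of errors on arbitrary sequences, for the class considered here.

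Section III defines the goal. Section IV proves an extrapolation property of linear recursions, which Section V uses to encode a single filter. Section VI constructs the predictor, and Section VII gives nature's replies.

## III. The Goal for Recursive Rules

A *filter* of order $d\ge1$ on a finite alphabet $U$ consists of coefficients $a\in\mathbb R^d$, gains $b:U\to\mathbb R$, and a real initial state $(y_0,\dots,y_{1-d})$. On inputs $u_1,u_2,\dots$ it computes
$$y_i=a_1y_{i-1}+\dots+a_dy_{i-d}+b(u_i),\tag{2}$$
and outputs $1$ if $y_i>0$ and $0$ otherwise. Its *poles* are the roots of $\lambda^d-a_1\lambda^{d-1}-\dots-a_d$. It is *nonexplosive* if they all have modulus at most one. Repeated poles are allowed.

A *recursive rule* partitions the $2^k$ contexts into cells and gives each cell a filter on $U=\{0,1\}^{k+1}$. Let $t_1<t_2<\cdots$ be the times at which the context lies in a given cell, and put $t_0=0$. The filter of that cell receives $u_i=(z_{t_i},x_{t_{i-1}})$, and its $i$th output is the guess for $x_{t_i}$.

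With one cell we obtain the sign of an ordinary autoregressive moving-average filter. With $2^k$ cells we obtain the decomposition of [1], with a filter on each subsequence. Taking $a=0$ recovers every Markov rule of order $k$.

Let $\mathcal F(k,d,\rho)$ be the class of these rules whose poles have modulus at most $\rho$. The goal is the best score in the class, and the minimax excess number of errors is
$$R_n(k,d,\rho)=\inf_{\text{predictors}}\ \sup_x\ \max_{f\in\mathcal F(k,d,\rho)}n\,(S_n(f)-\bar S_n).\tag{3}$$

Following [12] and [13], we reduce to finitely many rules by covering. A *decoder* assigns a bit to every input word of length at most $n$. A set of decoders *covers* a family of filters if, for each filter and each $u_1\cdots u_n$, one decoder gives the filter's output on every prefix. The choice of decoder may depend on the whole word, and we regard it as a message sent in advance.

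## IV. Extrapolation of a Free Response

A *free response* is a solution $E$ of (2) with $b=0$. Fix nonexplosive coefficients $a$. A set $K$ of times *controls* $t$ if every free response satisfies
$$|E_t|\le2d\max_{s\in K}|E_s|,\tag{4}$$
where the empty maximum is zero. We shall bound the length of an increasing sequence in which no time is controlled by its predecessors. This is a scale-free, time-ordered relative of the eluder dimension [14]. Uniformity in $a$ is essential, and we obtain it from real analytic geometry.

*Subanalytic* will mean definable in the real field with restricted analytic functions. This class contains the semialgebraic functions and the restrictions of analytic functions to compact intervals. It is closed under composition and definition by cases. We quote three results.

**(A)** *Preparation* (Lion–Rolin and Parusiński; see [15, Theorem 2.4]). Let $F(v,y)$ be subanalytic, with $y$ scalar. Its domain splits into finitely many subanalytic sets, on each of which $|F|$ is within constant factors of either $|A(v)|$ or $|A(v)|\,|y-\theta(v)|^r$. Here $A$ and $\theta$ are subanalytic, $r$ is rational, and $y\ne\theta(v)$ in the second case.

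**(B)** *Parametrization* (Yomdin–Gromov and Pila–Wilkie; see [16, Theorem 1.3]). Fix $\kappa$ and a subanalytic family of subsets of $[-1,1]^N$ with empty interior. Each member is a union of boundedly many images of $C^\kappa$ maps $\varphi:(0,1)^{N-1}\to\mathbb R^N$ whose derivatives of order at most $\kappa$ are bounded by one.

**(C)** *Determinants* (Bombieri–Pila; see [16, Lemma 3.2 and Proposition 3.4]). Fix $N\ge2$, and let $D$ be the number of monomials of degree at most $e$ in $N$ variables. There are $\kappa$, $C$ and $B$ depending on $e$, with $eD/B\to0$ as $e\to\infty$, such that
$$\left|\det\big(\varphi(v_i)^\alpha\big)_{i\le D,\ |\alpha|\le e}\right|<Cr^B$$
whenever $\varphi$ is as in (B) and $v_1,\dots,v_D$ are within $r\le1$ of a common point of the cube.

The *scale* of $v\ne0$ is $\lfloor\log|v|\rfloor$. In this section, *few* means at most $C_\epsilon H^\epsilon$ for every $\epsilon>0$, uniformly in $H\ge2$ and in all real parameters. Vectors carry the maximum norm.

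*Lemma 1:* Let $F(p,m)$ be subanalytic on $\mathbb R^M\times\mathbb R^N$. For each $p$, its nonzero values at the integer points $|m|\le H$ have few scales.

*Proof:* We use induction on $N$, the case $N=0$ being trivial. Write $m=(m',m_N)$ and apply (A) to the last variable, extending $A$ and $\theta$ by zero. By induction, $A(p,m')$ and $\theta(p,m')$ have few scales. Products, fixed powers and bounded factors preserve this property. It is therefore enough to treat
$$F(p,m)=m_N-\theta(p,m').$$

Fix $\epsilon$, and let $\nu\ge2$ be a constant to be chosen. Where $|\theta|>2H$, the scale of $F$ is within one of that of $\theta$. Values with $H^{-\nu}\le|F|\le3H$ have $O(\log H)$ scales. Call an integer point $|m|\le H$ *close* if $|F|<H^{-\nu}$. For $N=1$ there is at most one close point, so let $N\ge2$.

We first place the close points on $O(H^\epsilon)$ hypersurfaces of bounded degree. For such approximate forms of the Pila–Wilkie method, compare Habegger [17].

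Choose $e$ with $(N-1)eD/B<\epsilon$, and put $\nu=eD+1$. Shrink the graph of $\theta(p,\cdot)$ by the factor $2H$, intersect it with $[-1,1]^N$, and apply (B), with $p$ and $H$ as parameters. For every close $m$, the point $m/(2H)$ is within $H^{-\nu}$ of some $\varphi(v)$. Define $r$ by $Cr^B=\frac12(2H)^{-eD}$, and cover the domain of each $\varphi$ by $O(H^\epsilon)$ balls of radius $r$.

For any $D$ close points belonging to one ball, (C) gives
$$\left|\det\big((m_i/2H)^\alpha\big)\right|\le\tfrac12(2H)^{-eD}+O(H^{-\nu}).$$
A nonzero determinant of this form has modulus at least $(2H)^{-eD}$. For large $H$ all these determinants therefore vanish. Hence the close points of one ball are zeros of one nonzero polynomial $P$ of degree at most $e$. Bounded $H$ affects only the constants.

Suppose $P(m)=0$. Take a derivative of $P$ of least order that does not vanish at $m$, and write it as $\partial_iQ$. Then $Q(m)=0$, and $m_i$ is one of at most $e$ real roots of a nonzero polynomial in one variable. The $j$th smallest root is a semialgebraic function of the coefficients of $Q$ and the other coordinates of $m$.

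Substituting these roots into $F$ gives finitely many subanalytic functions of $N-1$ integer variables, with the coefficients of $Q$ as additional parameters. By induction each has $O(H^\epsilon)$ scales. Only $O(H^\epsilon)$ polynomials $Q$ occur, so the close points contribute $O(H^{2\epsilon})$ scales. ∎

Exponential decay does produce many scales, and it must be separated out.

*Lemma 2:* Fix complex-valued subanalytic functions $F_1,\dots,F_s$. For any $p$, any real linear forms $L_1,\dots,L_s$, and any $H$, there is a set $J$ of few integers with the following property. If $m$ is an integer point, $|m|\le H$, and
$$\Phi(m)=\sum_{i=1}^s2^{-L_i(m)}F_i(p,m)\ne0,$$
then $\lfloor\log|\Phi(m)|+L_i(m)\rfloor\in J$ for some $i$.

*Proof:* By Lemma 1 the scales of all the $F_i$ form a set $J_0$ of few integers. This settles $s=1$. It also settles the points at which one term is at least $2s$ times as large as each of the others.

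At any other point, two nonzero terms $i\neq i'$ are within a factor $2s$. Then $j=\lfloor L_{i'}(m)-L_i(m)\rfloor$ is within a constant of $J_0-J_0$, so few triples $(i,i',j)$ occur. For each triple, merge the two terms into $2^{-L_i}F'$, where
$$F'=F_i+2^{-j}\,\psi(L_{i'}-L_i-j)\,F_{i'},$$
and $\psi(v)$ equals $2^{-v}$ on $[0,1]$ and zero elsewhere. The function $F'$ is subanalytic when $j$, $2^{-j}$ and the coefficients of the forms are treated as independent parameters. Apply induction on $s$ and take the union over the triples. ∎

*Lemma 3:* Let $1\le t_1<\dots<t_\chi\le n$, and suppose that no $t_i$ is controlled by its predecessors. Then $\chi\le C(d,\epsilon)\,n^\epsilon$.

*Proof:* The hypothesis gives finitely many strict inequalities for finitely many free responses. They persist if we keep the initial states and move the poles slightly in $\mathbb C$, allowing complex responses. We may thus assume that the poles $\lambda_j$ are distinct, that $0<|\lambda_j|<1$, and that
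$$\Delta(\tau)=\det\big(\lambda_j^{\tau_l}\big)_{j,l\le d}\ne0$$
for all $1\le\tau_1<\dots<\tau_d\le n$. Every free response is now a linear functional of $v_t=(\lambda_1^t,\dots,\lambda_d^t)$.

Assume $\chi>d$, and begin with $\tau=(t_1,\dots,t_d)$. For each later $t_i$ in turn, write $v_{t_i}=\sum_l\alpha_lv_{\tau_l}$. Since (4) fails, some $|\alpha_l|$ exceeds $2$. Replace $\tau_l$ by $t_i$ and sort. By Cramer's rule $|\Delta(\tau)|$ more than doubles, and no coordinate of $\tau$ decreases.

Write $\lambda_j=|\lambda_j|e^{2\pi\mathrm i\theta_j}$ with $0\le\theta_j<1$. The term of $\Delta$ belonging to a permutation $\sigma$ is $2^{-L_\sigma}F_\sigma$, where
$$L_\sigma=\sum_l\tau_l\log\frac1{|\lambda_{\sigma(l)}|},\qquad F_\sigma=\operatorname{sgn}(\sigma)\exp\Big(2\pi\mathrm i\Big(\sum_l\theta_{\sigma(l)}\tau_l-m_\sigma\Big)\Big).$$
Choose the integer $m_\sigma\in[0,dn]$ so that the inner bracket lies in $[0,1)$. Restricting the exponential to that interval makes $F_\sigma$ subanalytic. Lemma 2 applies, with integer variables $\tau_l$ and $m_\sigma$.

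Thus each of our $\chi-d+1$ tuples has $\lfloor\log|\Delta|+L_\sigma\rfloor\in J$ for some $\sigma$. Every $L_\sigma$ has nonnegative coefficients, so $\log|\Delta|+L_\sigma$ increases by more than one at each replacement. Hence $\chi-d+1\le d!\,|J|$. ∎

## V. A Code for a Single Filter

Fix nonexplosive coefficients $a$ and gains $b$, leaving the initial state unknown. Let $q=|U|$, and let $h_0,h_1,\dots$ be the impulse response. Cut time into blocks of length $g=\lceil\sqrt n\,\rceil$, and write
$$y_t=E_t+Z_t+o_t.$$
Here $E$ is the free response, $Z_t$ is the response to the inputs of earlier blocks, and $o_t$ is the response to the inputs of the current block. The last term lies in
$$\mathcal O=\Big\{\sum_{j<g}h_j\beta_j:\ \beta_j\in b(U)\cup\{0\}\Big\}.$$
Put $W_t=-E_t-Z_t$. The output is $1$ exactly when $o_t>W_t$.

Let $r_1>\dots>r_m$ be the powers of two $r$ for which $(r/2,r]$ contains a difference of two points of $\mathcal O$, and let $r_{m+1}=0$. Then $\mathcal O$ has diameter at most $r_1$, and for $o,o'\in\mathcal O$,
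$$|o-o'|\le r_j/2\quad\Longrightarrow\quad|o-o'|\le r_{j+1}.\tag{5}$$
The set $\mathcal O$ may be exponentially large, but a counting argument due to Goemans (see [18]) shows that $m$ is small.

*Lemma 4:* $m=O(qg\log(2qg))$.

*Proof:* Choose a difference from every second interval, obtaining $m'=\lceil m/2\rceil$ numbers. Each is less than half the preceding one, so their $2^{m'}$ subset sums are distinct. Each sum is a combination of the $qg$ numbers $h_jb(u)$ with integer coefficients in $[-m',m']$. Hence $2^{m'}\le(2m'+1)^{qg}$. ∎

*Lemma 5:* The filters with the given $a$ and $b$ and arbitrary initial state are covered, for length $n$, by $2^{Cn^{1/2+\epsilon}}$ decoders. The constant $C$ depends only on $d$, $q$ and $\epsilon$.

*Proof:* Given the initial state and the input word, we construct a message in three parts. At the start of each block, the decoder will determine $\{o\in\mathcal O:o>W_t\}$ for every $t$ in the block. Since it can compute $o_t$, this suffices. All its choices are made by fixed conventions, and it outputs zero if the message is inconsistent.

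*1) Reference times.* For $1\le j\le m$ let
$$T_j=\{t\le n:\operatorname{dist}(W_t,\mathcal O)\le r_j\}.$$
Scan $T_j$ in increasing order, and keep a time if it is not controlled by those already kept. The set $K_j$ of kept times has size $O(n^\epsilon)$ by Lemma 3. The first part of the message lists these sets.

Call $t$ *$j$-known* if $K_j\cap[1,t]$ controls it. The decoder can recognize this property, and every $t\in T_j$ has it.

*2) Anchors.* For each $s\in K_j$ the decoder will have an anchor $\omega_{j,s}\in\mathcal O$ with
$$|W_s-\omega_{j,s}|\le2r_j.\tag{6}$$
We first describe how the anchors at level $j$ are used. If $t$ is $j$-known, the decoder selects a free response $\hat E$ satisfying
$$|\hat E_s+Z_s+\omega_{j,s}|\le2r_j\qquad(s\in K_j,\ s\le t).$$
The true response qualifies. By (4), applied to $\hat E-E$, the estimate $\hat W_t=-\hat E_t-Z_t$ is within $8dr_j$ of $W_t$. The closed interval $I_{j,t}$ with center $\hat W_t$ and radius $(8d+1)r_j$ therefore contains $[W_t-r_j,W_t+r_j]$.

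Let $\mathcal N_{j,t}$ be a maximal subset of $\mathcal O\cap I_{j,t}$ whose mutual distances exceed $r_j/2$. It has at most $32d+5$ points. By (5), every point of $\mathcal O\cap I_{j,t}$ is within $r_{j+1}$ of one of them.

We now supply the anchors by induction on $j$. At level one, $\omega_{1,s}=0$ satisfies (6). For $j>1$, a time $s\in K_j$ lies in $T_{j-1}$ and is therefore $(j-1)$-known. A point of $\mathcal O$ nearest to $W_s$ is within $r_j$ of $W_s$. It lies in $I_{j-1,s}$, and so is within $r_j$ of a point of $\mathcal N_{j-1,s}$. The latter point satisfies (6), and the second part of the message gives its index.

The objects attached to time $t$ depend only on the message and on $Z_s$ for $s\le t$. They are available at the start of the block containing $t$.

*3) Comparisons.* For each $t$, take the largest $j$ for which $t$ is $j$-known, and put $I_t=I_{j,t}$ and $\mathcal N_t=\mathcal N_{j,t}$. If there is no such $j$, take $j=0$, $I_t=\mathbb R$ and $\mathcal N_t=\{0\}$.

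Points of $\mathcal O$ outside $I_t$ can be compared with $W_t$ at once. Every other point has a representative in $\mathcal N_t$ within $r_{j+1}$. If $j=m$, the two coincide. If $j<m$, then $t\notin T_{j+1}$, so $W_t$ is farther than $r_{j+1}$ from $\mathcal O$, and the two lie on the same side of it.

A whole block is thus settled by at most $(32d+5)g$ inequalities $E_t+Z_t+o>0$, with $o\in\mathcal N_t$. These are known affine inequalities in the $d$ coordinates of the initial state. They have at most $((32d+5)g+1)^d$ patterns of truth values. The third part of the message gives the index of the true pattern in each block.

The first two parts take $O(mn^\epsilon\log 2n)$ bits, and the third takes $O((n/g)\log 2g)$. Lemma 4 completes the proof, after renaming $\epsilon$. ∎

## VI. The Recursive Predictor

We next remove the knowledge of $a$ and $b$. The message will name a filter that behaves like the true one over segments of moderate length, and will start afresh on each segment.

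*Lemma 6:* The family of all nonexplosive filters of order $d$ on $U$ is covered, for length $n$, by $2^{Cn^{2/3+\epsilon}}$ decoders, where $C=C(d,q,\epsilon)$.

*Proof:* Let $w=\lceil n^{2/3}\rceil$. Given $(a,b)$, each initial state $s$ determines a map from words of length at most $w$ to outputs. Call the set of these maps the *type* of $(a,b)$.

The value of $y$ after a word $u$ is $\langle v_u,(s,1)\rangle$, where the entries of $v_u\in\mathbb R^{d+1}$ are polynomials of degree at most $w$ in $(a,b)$. Form a matrix from these vectors and $(0,\dots,0,1)$. The signs of its minors determine which sign patterns linear functionals can take on the vectors [19, Ch. 3]. They therefore determine the type.

There are $2^{O(w)}$ minors, each of degree $O(w)$ in $d+q$ variables. In a fixed number $v$ of variables, $P$ polynomials of degree at most $D$ have $O((PD)^v)$ sign patterns, zeros included [20]. Hence there are $2^{O(w)}$ types.

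For each type that occurs, choose a nonexplosive representative and its cover for length $w$ from Lemma 5. The message names the type and one decoder for each of the $\lceil n/w\rceil$ segments. Its length is
$$O\big(w+(n/w)\,w^{1/2+\epsilon}\big)=O(n^{2/3+\epsilon}).\qquad∎$$

The predictor works separately on the epochs $[2^i,2^{i+1})$. For each $k\ge0$ and $d\ge1$, form all rules that consist of a partition of the contexts and, for each cell, a decoder from a smallest cover for length $2^i$. Each decoder reads the inputs of its cell within the epoch. Spread prior probability $2^{-k-d-1}$ evenly over these rules, and apply (1) with $\eta=2^{-i/6}$.

*Theorem 1:* For all $k$, $d$ and $\epsilon>0$ there is a constant $C$ such that this predictor satisfies
$$S_n(f)-\bar S_n\le Cn^{-1/6+\epsilon}\qquad\text{for all }f\in\mathcal F(k,d,1),\ n,\ x.\tag{7}$$
In particular, $R_n(k,d,1)\le Cn^{5/6+\epsilon}$.

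*Proof:* The covers allow arbitrary initial states. In epoch $i$, therefore, one of the rules agrees with $f$ along $x$. By Lemma 6 its prior probability is at least $\exp(-C2^{i(2/3+\epsilon)})$. By (1), the excess number of errors on any initial part of the epoch is $O(2^{i(5/6+\epsilon)})$. Sum over $2^i\le n$. ∎

Lemma 5 also compares the new goal with the Markov envelope, by an averaging over windows in the spirit of [4].

*Theorem 2:* For all $f\in\mathcal F(k,d,1)$, all $\ell\ge1$, and all $n$ and $x$,
$$S_n(f)-P_n(\ell)\le C(k,d,\epsilon)\,\ell^{-1/4+\epsilon}+2\ell/n.\tag{8}$$

*Proof:* We may assume $2k<\ell\le n$. Fix $f$ and put $w=\ell-k$. On any window of $w$ times, $f$ agrees with one of a fixed set of $2^{O(w^{1/2+\epsilon})}$ rules that read only the window and the $k$ symbols before it. This follows from Lemma 5, with one extra bit per cell for the symbol at its last visit before the window.

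By (1) with $\eta=w^{-1/4}$, a fixed randomized procedure comes within $O(w^{3/4+\epsilon})$ errors of $f$ on every window. Its $j$th guess is a randomized function of at most $\ell$ preceding symbols. Summed over all windows in $[1,n]$, that guess is correct at most $nP_n(\ell)$ times in expectation. All but $2w$ times belong to exactly $w$ windows, so
$$w\,(nS_n(f)-2w)\le w\,nP_n(\ell)+O(nw^{3/4+\epsilon}).$$
Divide by $wn$. ∎

## VII. Strategies for Nature

To steer a filter, nature must write particular symbols. If the statistician can foresee those symbols and the rule cannot, steering costs her more than it gains. We first remove this cost.

A *frame* is a word of length $300$ consisting of the header $01110$, then $294$ slots containing at most one $1$, then a final symbol. The final symbol is $0$ if the slots are all $0$. In a sequence of frames, $111$ occurs only in headers. From time $5$ on, the last $302$ symbols therefore determine the position in the frame.

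Given a filter with gains $b_1,\dots,b_{294}$, define a rule with two cells. The first cell consists of the contexts that precede the final symbol of a frame with a $1$ in some slot $j$. There the filter takes one step with input value $b_j$. The second cell has $a=0$. It guesses the header in the header positions and $0$ elsewhere.

Nature *requests* input $j$ by filling slot $j$ with a fair coin toss and the other slots with zeros. She repeats the request in successive frames until the toss is $1$. The filter then takes its step, and we call the final symbol of that frame the *answer*.

Apart from two errors in the first header, the rule is right on every symbol other than the tosses and the answers. On a toss, the rule and any predictor are both right with probability $1/2$. Thus nature can choose the inputs freely, at an expected $600$ symbols per step and with no loss in score.

Now take the filter with zero initial state and poles $\lambda,\bar\lambda$, where $\lambda=(2+\mathrm i)/\sqrt5$. If its input values are $\xi_1,\xi_2,\dots$, then
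$$y_s=\frac{\operatorname{Im}(\lambda^{s+1}\Gamma_s)}{\operatorname{Im}\lambda},\qquad\Gamma_s=\sum_{t\le s}\lambda^{-t}\xi_t.\tag{9}$$

*Lemma 7:* There is a set $\mathcal B$ of at most $98$ real numbers, including $0$, with the following property. For all $s,L\ge0$ and all complex $|\zeta|\le1$, some $2L+2$ inputs from $\mathcal B$, applied after step $s$, add to $\Gamma$ a number within $2^{-L}$ of $\zeta$.

*Proof:* Let $\varpi=2+\mathrm i$, so that $\lambda^2=\varpi/\bar\varpi$. Choose $z=m/\bar\varpi^L$, with $m\in\mathbb Z[\mathrm i]$, within $2^{-L}$ of $\lambda^{s+2L+2}\zeta$. Then $|z|\le2$.

Suppose $L\ge1$. Since $\varpi$ and $\bar\varpi$ are coprime, the Gaussian integers $\gamma$ for which $\varpi$ divides $m-\gamma\bar\varpi^L$ form a translated square lattice of side $\sqrt5$. One of them is within $2$ of $z$. Then $z=\gamma+\lambda^2z'$, where $|\gamma|\le4$, $|z'|\le2$, and $\bar\varpi^{L-1}z'\in\mathbb Z[\mathrm i]$.

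Iteration gives $z=\sum_{j=0}^L\gamma_j\lambda^{2j}$, with digits among the $49$ Gaussian integers of modulus at most $4$. Write each digit as $\gamma'+\gamma''\lambda$ with $\gamma',\gamma''$ real, and let $\mathcal B$ consist of these numbers. Now $z$ is a polynomial in $\lambda$ with $2L+2$ coefficients from $\mathcal B$. Feed them in order of decreasing degree. ∎

A *test* consists of $2g$ steps with zero input. Of any two consecutive steps $s$, at least one has $|\operatorname{Im}\lambda^{s+1}|>1/5$, because $\operatorname{Im}\lambda>2/5$. We *mark* the first $g$ such steps of the test. The *reading* at a marked step is the answer, written as $\pm1$, times the sign of $\operatorname{Im}\lambda^{s+1}$. From (9) we obtain:

> **(T)** If $v\ne0$ is real and $|\Gamma-v|\le|v|/5$ during a test, the rule is right at a marked step exactly when the reading equals the sign of $v$.

As in [12], nature will toss coins and let the majorities determine the rule afterwards. Her problem here is to perform many tests with little steering.

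*Theorem 3:* There are constants $c>0$ and $c_\rho>0$ such that, for all large $n$:

a) $R_n(k,d,1)\ge cn^{5/6}$ if $k\ge302$ and $d\ge2$;

b) $R_n(k,d,\rho)\ge cn^{3/4}$ if $k\ge302$, $d\ge1$ and $\rho>0$;

c) $R_n(k,d,\rho)\ge c_\rho n$ if $k\ge0$, $d\ge1$ and $\rho>1$.

*Proof of a):* Let $g$ be odd. Nature performs $g^2$ tests and afterwards sends frames with empty slots. All answers are independent fair coins, drawn in advance and independently of the request tosses. Let $\sigma_j=\pm1$ be the majority of the readings in test $j$, and put
$$\beta=\sum_{l=1}^{g^2}\sigma_l4^{-l},\qquad\delta=4^{-g^2}.$$
The rule uses the filter (9), with its gains listed as $\mathcal B$, $\delta\mathcal B$ and $\beta\mathcal B$. Nature can request a gain by its index without knowing $\beta$.

Define
$$c_j=\delta\,4^{g\lfloor(j-1)/g\rfloor},\qquad A_j=\sum_{l<j}\sigma_l4^{-l},\qquad v_j=c_j(\beta-A_j),$$
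with $c_0=v_0=0$. Then $c_j\le1$, the sign of $v_j$ is $\sigma_j$, and $|v_j|\ge\frac23\delta4^{-g}$. Before test $j$, nature knows $\sigma_1,\dots,\sigma_{j-1}$, and she adds approximately $v_j-v_{j-1}$ to $\Gamma$ as follows.

If $c_j=c_{j-1}$, this difference is $\delta$ times a known number of modulus at most one. She applies Lemma 7 with the gains $\delta\mathcal B$ and $L=8g$. For the remaining $g$ values of $j$, the difference is
$$\beta\,(c_j-c_{j-1})-(c_jA_j-c_{j-1}A_{j-1}).$$
Both brackets are known and have modulus at most one. She applies the lemma once with $\beta\mathcal B$ and once with $\mathcal B$, taking $L=2g^2+8g$.

Each application errs by at most $\delta2^{-8g}$. The accumulated error is at most $2g^2\delta2^{-8g}\le|v_j|/5$, so (T) holds in every test. The short steering words, the long ones and the tests each take $O(g^3)$ steps in all. Let $N$ be the total, which is not random. Choose the largest odd $g$ with $2N\le\lfloor n/300\rfloor$, so that $g$ has order $n^{1/3}$.

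The number of steps completed by time $n$ depends only on the request tosses, and it equals $N$ with probability at least $1/2$. A predictor is right on each answer with probability $1/2$.

The rule's guess at each step is a function of $\sigma$, which is independent of the unmarked answers. On those it is also right with probability $1/2$. On a marked answer it is right when the reading agrees with the majority of its test, which has probability at least $\frac12+c'/\sqrt g$ for an absolute $c'>0$. There are $g^3$ marked answers. The expected excess is therefore at least $\frac12c'g^{5/2}-2$, and some sequence and rule attain this value.

*Proof of b):* Use the same frames with the single pole $p=\min(\rho,\frac14)$ and the gains $0,\pm1,\beta$, where $\beta=\sum_{l\le g}\sigma_lp^l$. There are $g$ tests, each now consisting of $g$ steps with zero input, and $\sigma_j$ is the majority of the answers in test $j$.

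Before test $j$, feed $-\sigma_{j-1},\dots,-\sigma_1,\beta$. The filter value becomes $\sum_{l\ge j}\sigma_lp^l+p^jy'$, where the earlier value satisfies $|y'|\le p^g/(1-p)\le\frac13$. The sum has modulus at least $\frac23p^j$, so the sign is $\sigma_j$ throughout the test. This takes $O(g^2)$ steps, and the preceding argument gives an excess of order $g^{3/2}$.

*Proof of c):* Let $p=\min(\rho,2)$, and use one cell with $y_{t+1}=py_t-(2x_t-1)$. Start from any $y_1\in[-1,1]$, and let each $x_t$ be the rule's own guess. Then $y_t$ stays in $[-1,1]$. Starting values that generate the same $n$ symbols differ by at most $2p^{-n}$, so at least $p^n$ words are predicted perfectly.

Draw one of these words uniformly. By Fano's inequality and concavity, the binary entropy of any predictor's expected error rate is at least $\log p$. ∎

*Theorem 4:* There are a rule $f\in\mathcal F(302,2,1)$ and $c>0$ such that, for every $\ell\ge1$, some sequence satisfies
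$$\liminf_{n\to\infty}\,\big(S_n(f)-P_n(\ell)\big)\ge c\,\ell^{-1/4}.$$

*Proof:* Use the filter (9) with gains $\mathcal B$, and put $g=\lceil\sqrt\ell\,\rceil$. Nature plays in rounds. In each she draws fresh independent uniform signs $\sigma_1,\dots,\sigma_g$ and sets $v_j=\sum_{l\ge j}\sigma_l4^{-l}$. She steers $\Gamma$ to $v_1$, waits for $\ell$ steps with zero input, and performs $g$ tests. Between tests $j$ and $j+1$ she adds $-\sigma_j4^{-j}$. All steering uses Lemma 7 with $L=8g$, so (T) holds.

Given the signs, the answers are independent. They are fair, except that a reading in test $j$ equals $\sigma_j$ with probability $(1+\gamma)/2$, where $\gamma=1/(4\sqrt g)$. The rule is right on each marked answer with this probability.

Fix a Markov rule of order $\ell$, and condition on the earlier rounds. During test $j$ it cannot see the initial steering. What it sees is a function of variables independent of $\sigma_j$ and of fewer than $g$ readings from that test. By Pinsker's inequality, the two laws of these readings are within total variation distance $\gamma\sqrt{2g}<1/2$. The Markov rule is therefore right on a marked answer with probability at most $\frac12+\frac\gamma4$.

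In each round after the first, $f$ thus gains at least $g^2\gamma/4$ in conditional expectation. The round lengths are independent and identically distributed, with mean $O(g^2)$ and finite variance. By the strong law for martingale differences, the gain per symbol has lower limit at least $cg^{-1/2}$ almost surely. This holds simultaneously for the finitely many Markov rules of order $\ell$. ∎

## VIII. Remarks

For fixed $k\ge302$ and $d\ge2$, Theorems 1 and 3 give
$$R_n(k,d,1)=n^{5/6+o(1)}.$$
The number $302$ comes from a convenient frame format and has not been optimized. When $0<\rho<1$, or when $d=\rho=1$, we have only placed the exponent between $3/4$ and $5/6$. These lower bounds use two cells, so that the filter can rest while a request is repeated. Theorem 1 includes rules with one cell, but we have not determined their exact exponent.

Lemma 6 makes no reference to the score or to the origin of the inputs. Theorem 1 therefore extends to any finite alphabet, finite set of decisions and bounded loss, when the decision is a function of the context and the signs of a fixed number of nonexplosive filters.

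The predictor of Theorem 1 is not efficient, and our proof gives no explicit constants. By Theorem 2, however, the simple procedure of [1] with a large order $\ell$ already comes within $O(\ell^{-1/4+\epsilon})$ of every rule in $\mathcal F(k,d,1)$ in the limit of long sequences.

## References

[1] T. M. Cover and A. Shenhar, "Compound Bayes predictors for sequences with apparent Markov structure," *IEEE Trans. Systems, Man, and Cybernetics*, vol. 7, pp. 421–424, 1977.

[2] N. Littlestone, "Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm," *Machine Learning*, vol. 2, pp. 285–318, 1988.

[3] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*, Cambridge University Press, 2006.

[4] M. Feder, N. Merhav, and M. Gutman, "Universal prediction of individual sequences," *IEEE Trans. Information Theory*, vol. 38, pp. 1258–1270, 1992.

[5] S. Cifuentes, S. Figueira, A. Bendersky, and M. Moroni, "Probabilistic, quantum, and counter automata cannot beat deterministic automata at predicting sequences," arXiv:2612.03834, 2026.

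[6] N. Cesa-Bianchi and G. Lugosi, "On prediction of individual sequences," *Annals of Statistics*, vol. 27, pp. 1865–1895, 1999.

[7] E. Hazan, K. Singh, and C. Zhang, "Learning linear dynamical systems via spectral filtering," arXiv:1711.00946, 2017.

[8] U. Ghai, H. Lee, K. Singh, C. Zhang, and Y. Zhang, "No-regret prediction in marginally stable systems," arXiv:2002.02064, 2020.

[9] A. Block, M. Simchowitz, and R. Tedrake, "Smoothed online learning for prediction in piecewise affine systems," arXiv:2301.11187, 2023.

[10] J. Buzzi, "Piecewise isometries have zero topological entropy," *Ergodic Theory and Dynamical Systems*, vol. 21, pp. 1371–1377, 2001.

[11] B. Kruglikov and M. Rypdal, "Entropy via multiplicity," *Discrete and Continuous Dynamical Systems*, vol. 16, pp. 395–410, 2006.

[12] S. Ben-David, D. Pál, and S. Shalev-Shwartz, "Agnostic online learning," *Proc. Conference on Learning Theory*, 2009.

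[13] A. Rakhlin, K. Sridharan, and A. Tewari, "Sequential complexities and uniform martingale laws of large numbers," *Probability Theory and Related Fields*, vol. 161, pp. 111–153, 2015.

[14] D. Russo and B. Van Roy, "Eluder dimension and the sample complexity of optimistic exploration," *Advances in Neural Information Processing Systems*, vol. 26, 2013.

[15] R. Cluckers and D. J. Miller, "Stability under integration of sums of products of real globally subanalytic functions and their logarithms," *Duke Mathematical Journal*, vol. 156, 2011. Numbering as in arXiv:0911.4373.

[16] N. Bhardwaj and L. van den Dries, "On the Pila–Wilkie theorem," *Expositiones Mathematicae*, vol. 40, 2022. Numbering as in arXiv:2010.14046.

[17] P. Habegger, "Diophantine approximations on definable sets," *Selecta Mathematica*, vol. 24, 2018.

[18] T. Radzik, "Fractional combinatorial optimization," *Handbook of Combinatorial Optimization*, vol. 1, Kluwer, 1998.

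[19] A. Björner, M. Las Vergnas, B. Sturmfels, N. White, and G. Ziegler, *Oriented Matroids*, 2nd ed., Cambridge University Press, 1999.

[20] R. Pollack and M.-F. Roy, "On the number of cells defined by a set of polynomials," *Comptes Rendus de l'Académie des Sciences, Série I*, vol. 316, pp. 573–577, 1993.
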